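# The Donut Hole Is Thin: Any Suboptimal Dataset Can Be Used at Almost Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Ambient Diffusion trains on suboptimal data at high and low noise and withholds it in between, in a gap known as the *donut hole*. Existing justifications rely on a spectral power law, on locality, or on disjoint supports. We show that the hole can be made thin without any of these assumptions.

For any target and suboptimal distributions with finite second moments, in any dimension, we construct per-sample, noise-dependent sampling weights under which the standard denoising loss has total bias at most $\varepsilon$. The average sample keeps at least half of its 50/50 co-training rate at all but $O(\log^2(1/\varepsilon))$ octaves of noise. This order is optimal. No such bound holds for samplers that treat all target samples alike, as Ambient Diffusion Policy does.

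The weights are computed from a source classifier, and the guarantee tolerates errors in the classifier and in the trained denoisers. The main tool is a *splicing inequality*: if a diffusion sampler switches denoisers on a band of noise levels, its output distribution has nearly those denoisers inside the band. The same tool determines how much data can stand in for the target at each noise level, up to a dimension-free factor in the noise.

## 1 Introduction

A diffusion model co-trained on target and suboptimal data learns to generate their mixture. Ambient Diffusion Omni [2] and Ambient Diffusion Policy [1] reduce this bias by controlling which samples are drawn at each noise level. A suboptimal sample is admitted at high noise, where its defects are hidden, and at low noise, where only local structure is expected to matter. In the basic method of [1], the loss, the network and the inference procedure are unchanged.

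Wei et al. [1] explain the two intervals through the spectral power law of robot actions. Their theorems concern stationary Gaussians, and they leave open general distributions, better annotation rules, and shifts in the observations. Behind these questions is a more basic one: *how wide must the hole be?* If it grows with the dimension or with the complexity of the shift, then on difficult data the method reduces to filtering.

For threshold rules the hole can indeed be arbitrarily wide. We show that a different rule bounds it uniformly over all distributions. At noise variance $t$, the rule consults the source classifier at a much smaller and a much larger variance. It re-weights a sample only to the extent that the two opinions differ. Our contributions are the following.

- **Splicing.** Well-separated noise levels can be controlled almost independently, for arbitrary distributions (Theorem 1).
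- **A universal bound on the hole.** With 50/50 co-training as the reference, bias $\varepsilon$ is always attainable with an average hole of $O(\log^2(1/\varepsilon))$ octaves (Theorem 2). The same holds for masked diffusion (Proposition 1).
- **Optimality.** This order cannot be improved, and no bound is possible unless the *target* samples are also re-weighted (Theorem 3).
- **Usable data.** Re-weighting clean samples extracts as much target-like data at variance $t$ as ideal rejection sampling does at variance $t/R$. It reduces the bias of co-training by a factor of order $R$, which is sharp (Theorem 4).
- **Learned components.** It suffices to have a classifier with small excess cross-entropy and denoisers with small excess training loss (Theorem 5).

## 2 Related Work

**Noise-Dependent Data Usage.** Daras et al. [2] introduced the two intervals, classifier-based annotation, and the name "donut paradox." Their contraction bound depends on the diameter of the support, and their low-noise interval assumes local denoisers and matching crops. Wei et al. [1] derive contraction and locality bounds from a power law in the Gaussian case.

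Closest to our low-noise mechanism is the work of Kleutgens et al. [3]. For disjoint supports, they prove that mixing is safe below any noise level at which a classifier still separates the sources. To our knowledge, no earlier result bounds the hole uniformly over distributions. Dataloops [5] and Self-Cleaning Diffusion [4] take the complementary route of modifying the suboptimal samples.

**Density-Ratio Corrections.** Kim et al. [6] use a time-dependent density ratio to weight the loss and to correct its regression target. Ouyang et al. [7] use a ratio to guide a source model at inference. With exact ratios, both methods are unbiased, as is conditioning on a source label. These approaches change the loss, the inference procedure or the network, and the first two need the gradient of the ratio. We ask what the data sampler can achieve alone, using only classifier values.

**Critical Windows.** Li et al. [8] describe the window of noise levels in which a generative model commits to a subpopulation. Its width depends on the distributions. Our bound is uniform because each sample has its own window and its own weights. Our analytic tools are classical: Gaussian entropy contraction [12] and Verdú's formula for mismatched estimation [10].

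## 3 Background

### 3.1 Diffusion Policy

A sample is a pair $X=(O,A_0)$. The observation $O$ lies in a standard Borel space, and the action chunk $A_0\in\mathbb R^d$ has finite second moment. A constant $O$ gives unconditional generation. We index noise by its variance:
$$A_t=A_0+Z_t,$$
where $Z$ is an independent standard Brownian motion. Logarithms are natural, and $c,C$ denote positive absolute constants.

For a law $\mu$ of $X$, let $\mu_t$ be the law of $(O,A_t)$. Training a Diffusion Policy [9] on $\mu$ with the squared loss targets the denoiser
$$h^\mu_t=\mathbb E_\mu[A_0\mid O,A_t].$$
For $t<t'$, let $K^\mu_{t,t'}$ be the conditional law of $A_t$ given $(O,A_{t'})$.

Suppose the observation marginal of $\nu$ is absolutely continuous with respect to that of $\mu$. Define
$$D_{t,t'}(\nu,\mu)=\int_t^{t'}\mathbb E_\nu\|h^\mu_u-h^\nu_u\|^2\,\frac{du}{2u^2}.$$
Verdú's formula [10], applied conditionally on $O$, and the chain rule give
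$$D_{t,\infty}(\nu,\mu)=\mathbb E_\nu\,\mathrm{KL}\big(\nu_t(\cdot\mid O)\,\|\,\mu_t(\cdot\mid O)\big)\le \mathrm{KL}(\nu_t\|\mu_t)\qquad(t\ge0),\tag{1}$$
$$D_{t,t'}(\nu,\mu)=\mathbb E_{\nu_{t'}}\mathrm{KL}\big(K^\nu_{t,t'}\,\|\,K^\mu_{t,t'}\big)\qquad(0<t<t'<\infty).\tag{2}$$

### 3.2 Problem Setting

Let $p$ be the target law and $q$ the suboptimal law. They may differ arbitrarily in both actions and observations. Co-training with weight $\alpha\in(0,1)$ draws from
$$m=\alpha p+(1-\alpha)q .$$

**Definition 1 (Data sampler).** A *data sampler* is a measurable family of weights $w_t(x)\ge0$ with $\mathbb E_m w_t=1$. At level $t$ it trains on the law $\mu^{(t)}=w_t\,m$. Its bias is
$$\mathrm{Bias}(w)=\int_0^\infty \mathbb E_p\big\|h_t^{\mu^{(t)}}-h^p_t\big\|^2\,\frac{dt}{2t^2},$$
where an undefined denoiser counts as an infinite error. We measure its departure from co-training by
$$\mathrm{Hole}(x)=\int_0^\infty \mathbf 1\{w_t(x)<\tfrac12\}\,\frac{dt}{t},\qquad \mathrm{Waste}(w)=\int_0^\infty \mathrm{KL}\big(m\,\|\,\mu^{(t)}\big)\,\frac{dt}{t}.$$

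Up to a constant factor, $dt/t$ counts octaves of noise. Put $\psi(u)=u-1-\log u$. Since $\mathrm{KL}(m\|\mu^{(t)})=\mathbb E_m\psi(w_t)$ and $\psi>1/6$ on $[0,1/2]$,
$$\mathbb E_m\mathrm{Hole}(X)\le 6\,\mathrm{Waste}(w).\tag{3}$$

The bias is the excess denoising loss on the target, and it controls sampling. For bounded actions, let $\pi$ be the policy obtained from the continuous-time reverse diffusion, run from infinite noise to zero. The standard Girsanov argument [11] gives
$$\mathbb E_p\,\mathrm{KL}\big(p(\cdot\mid O)\,\|\,\pi(\cdot\mid O)\big)\le \mathrm{Bias}(w).\tag{4}$$

Co-training has no hole. By (1), its bias is $B_{\rm co}=D_{0,\infty}(p,m)\le\log(1/\alpha)$, and equality is possible. Filtering has no bias, but its hole is infinite when $p$ and $q$ are mutually singular.

> **Problem Statement.** How small can the hole be made, uniformly over $p$, $q$ and $d$, if the bias must be at most $\varepsilon$?

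## 4 Theoretical Foundations

All proofs are in Appendix A.

### 4.1 Splicing Denoisers Across Noise Levels

Let $\nu$ be a probability law with $\delta m\le\nu\le m/\alpha$ for some $\delta>0$, and write $r_u=d\nu_u/dm_u$. Given $0<s<T<\infty$, define the *spliced law* $\mu$ in three steps:

1. Draw $(O,A_T)\sim m_T$.
2. Denoise from $T$ to $s$ with the denoisers of $\nu$.
3. Denoise from $s$ to $0$ with the denoisers of $m$.

By Bayes' rule, $dK^\nu_{s,T}/dK^m_{s,T}=r_s/r_T$. Hence $\mu$ is a re-weighting of the co-training data:
$$\mu=w\,m,\qquad w(X)=\mathbb E_m[U\mid X],\qquad U=\frac{r_s(O,A_s)}{r_T(O,A_T)}.\tag{5}$$

Adding fresh noise to $\mu$ need not retrace the process that generated it. Well inside the band, however, it nearly does.

**Theorem 1 (The spliced law has the spliced denoisers).** *For $s\le t<t'\le T$,*
$$\boxed{\;D_{t,t'}(\nu,\mu)\le\frac1\alpha\Big(\frac st+\frac{t'}T\Big)\,\mathbb E_m[U\log U].\;}$$

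The factor $r_s$ corrects the data at all levels well above $s$, but it suppresses every sample that is recognizably suboptimal. Dividing by $r_T$ restores the samples that are still recognizable at level $T$. This second factor varies slowly on the scale of level $t$, so it hardly changes the denoiser there.

### 4.2 The Hole Is Thin

Fix $\varepsilon\in(0,1/2]$ and set
$$\delta=\varepsilon/5,\qquad \nu=(1-\delta)p+\delta m,\qquad \Lambda=1+\log\frac1{\alpha\delta}.$$
Let $\ell$ be the least positive integer such that
$$(2\ell+1)e^{-\ell}\le\frac{\alpha\varepsilon}{10\Lambda^2}.$$
Then $\ell\le C\log(1/(\alpha\varepsilon))$. Put $t_k=e^k$ for $k\in\mathbb Z$. On the block $[t_k,t_{k+1})$, the *band sampler* uses the weights (5) with
$$s=t_{k-\ell},\qquad T=t_{k+1+\ell}.$$

**Theorem 2 (Any dataset can be used at almost every noise level).** *For all $p$, $q$, $d$ and $\alpha$, the band sampler satisfies*
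$$\boxed{\;\mathrm{Bias}(w)\le\varepsilon,\qquad \mathrm{Waste}(w)\le(2\ell+1)\log\frac5\varepsilon\le C\log\frac1\varepsilon\,\log\frac1{\alpha\varepsilon}.\;}$$
*In particular, $\mathbb E_m\mathrm{Hole}(X)\le C\log^2(1/\varepsilon)$ when $\alpha=1/2$. All weights lie in $[\alpha\delta,1/(\alpha\delta)]$, and every $\mu^{(t)}$ has the same observation marginal as $m$.*

The theorem has three immediate consequences.

- **Training stays close to co-training.** Suppose $\log t$ is drawn uniformly from an interval of length $L$. By Pinsker's inequality, the band sampler and co-training can be coupled to draw the same example except with probability $\sqrt{\mathrm{Waste}(w)/(2L)}$.
- **No observation coverage is lost.** Observations from the suboptimal data keep their full co-training frequency at every noise level, including inside the hole.
- **Long horizons cost little.** Suppose actions are bounded, the expert draws from $p(\cdot\mid O)$ for $H$ steps, and $p$ is its time-averaged law. By (4) and the chain rule, the KL divergence between expert and learned rollouts in the same environment is at most $H\varepsilon$. For $\alpha=1/2$, a hole of order $\log^2H$ therefore suffices for any fixed closed-loop accuracy.

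The theorem also holds for masking noise, which is studied in [3]. Let $A_0$ be a sequence of tokens. Mask each token independently at a time $\tau$ with $\mathbb P(\tau\le t)=t/(1+t)$, so that $t$ is the odds of being masked. Define the bias as the sum over blocks of the right side of (2), evaluated for $p$ and the training law of the block.

**Proposition 1 (Masked diffusion).** *Theorem 2 holds for masked diffusion, with a possibly larger choice of $\ell\le C\log(1/(\alpha\varepsilon))$.*

### 4.3 The Hole Cannot Be Thinner

**Theorem 3 (Lower bounds).** *Let $\alpha=1/2$ and $d=1$, with no observation, and let $q$ be the point mass at $0$.*

*(a) For every sufficiently small $\varepsilon$, there is a finitely supported $p$ on $(0,1]$ such that every data sampler with $\mathrm{Bias}(w)\le\varepsilon$ has*
$$\boxed{\;\mathbb E_m\mathrm{Hole}(X)\ge\tfrac1{64}\log^2(1/\varepsilon).\;}$$

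*(b) Let $p$ be uniform on $\{2^{-1},\dots,2^{-J}\}$, with $J\ge2$. If each $w_t$ is constant on the support of $p$ and $\mathrm{Bias}(w)\le1/4$, then*
$$\mathbb E_m\mathrm{Hole}(X)\ge cJ/\log J.$$

Part (a) and Theorem 2 answer the Problem Statement for 50/50 co-training: the worst-case hole is $\Theta(\log^2(1/\varepsilon))$.

Part (b) covers every choice of thresholds and dataset weights in [1] under the standard loss, including per-datapoint thresholds for the suboptimal samples. No better annotation of those samples can give a universal bound. The weights within the target dataset must change as well.

### 4.4 How Much Data Can Stand In for the Target

Theorem 2 counts data that can be trained on without harm. One may instead require the noisy training law itself to be close to $p_t$, so that its samples can replace target samples.

Let $f_t=dp_t/dm_t$. For a probability density $f$ with respect to $m$ or $m_t$, define its *yield* by
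$$y_\eta(f)=\sup\{u\in(0,1]:\ \mathbb E(f-1/u)_+\le\eta\}.$$
For any $u$ in this set, keeping each sample with probability $\min(1,uf)$ retains a fraction at least $(1-\eta)u$. The retained samples follow the re-weighted law up to total variation $\eta$. Thus $y_\eta(f_t)$ is the yield of ideal rejection sampling on noisy data. Filtering retains only a fraction $\alpha$.

**Theorem 4 (Re-weighting attains the ideal yield after a constant delay).**

*(a) For all $p,q$ and $R\ge e$, there is a data sampler such that*
$$\boxed{\;\mathrm{Bias}(w)\le\frac{e}{R}B_{\rm co},\qquad \mathrm{KL}\big(p_t\,\|\,\mu^{(t)}_t\big)\le\frac eRB_{\rm co},\qquad y_\eta(w_t)\ge y_\eta(f_{t/R})\;}$$
*for all $t$ and $\eta$. More generally, $\mathbb E\,\Phi(w_t)\le\mathbb E\,\Phi(f_{t/R})$ for every convex $\Phi$.*

*(b) For all $p,q$, any weights with $d_{\rm TV}(p_t,\mu^{(t)}_t)\le\eta$ satisfy $y_\eta(w_t)\le y_{2\eta}(f_t)$.*

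*(c) Let $p$ and $q$ be the point masses at $0$ and $1$, with $\alpha\le1/64$ and $R\ge e$. If $\mathbb E w_t^2\le\mathbb E f_{t/R}^2$ for all $t$, then $\mathrm{Bias}(w)\ge cB_{\rm co}/R$.*

The amount of usable data is therefore governed by how well the noisy mixture *covers* the noisy target. The law $q_t$ need not be close to $p_t$.

## 5 The Band Sampler: Method

As in [1], the method has an annotation phase and a training phase.

### 5.1 Phase 1: Dataset annotation

Train a classifier $\hat c_u(O,A_u)\in[0,1]$ on $m$ to predict whether a noisy sample came from $p$. The Bayes classifier is $c_u=\alpha f_u$, and $r_u=\delta+(1-\delta)c_u/\alpha$. Accordingly, set
$$\hat r_u=\delta+(1-\delta)\frac{\hat c_u}\alpha,\qquad \hat w^k(o,a)\ \propto\ \mathbb E\left[\frac{\hat r_s(o,a+Z_s)}{\hat r_T(o,a+Z_T)}\right],$$
where $s=t_{k-\ell}$ and $T=t_{k+1+\ell}$. Normalize so that $\mathbb E_m\hat w^k=1$. Each Monte Carlo draw for this expectation takes two classifier evaluations. The analysis below treats the expectation as exact.

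### 5.2 Phase 2: Training

Draw a noise level and let $k$ be its block. Draw a sample from $\hat\mu^k=\hat w^k m$, add *fresh* noise, and take a step on the standard denoising loss.

Consider any finite range of blocks $k_0\le k<k_1$. Let $\eta_{\rm cls}$ be the excess cross-entropy of the classifier, summed over the grid levels it is queried at. For bounded trained denoisers $\hat h$, the excess training loss is
$$\eta_{\rm den}=\sum_k\eta_k,\qquad \eta_k=\int_{t_k}^{t_{k+1}}\mathbb E_{\hat\mu^k}\big\|\hat h_u-h_u^{\hat\mu^k}\big\|^2\frac{du}{2u^2}.$$
Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Theorem 5 (Learned classifiers and denoisers suffice).** *Start the learned reverse diffusion from $p_{t_{k_1}}$, and let $\hat p$ be its law at level $t_{k_0}$. Then*
$$\boxed{\;d_H^2\big(p_{t_{k_0}},\hat p\big)\le C\Big(\varepsilon+\frac{\eta_{\rm den}}\alpha+\frac{\eta_{\rm cls}}{\alpha^2\varepsilon}\Big).\;}$$
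*On this range, the average hole of $\hat w$ is at most $C\big(\mathrm{Waste}(w)+\eta_{\rm cls}/(\alpha\varepsilon)\big)$, where $w$ is the exact band sampler.*

Starting from Gaussian noise adds an error that vanishes as $k_1\to\infty$.

**Remark.** The separation between annotation noise and training noise matters. An acceptance rule that depends only on the network's input $(O,A_t)$ leaves $\mathbb E[A_0\mid O,A_t]$ unchanged. If the rejection sampler suggested in [1] is paired with the standard loss at the same level, it therefore learns the co-training denoiser, even though its inputs have the correct law.

## 6 Limitations and Future Work

Theorem 2 shows that the data can be used without bias. Whether distant low-noise samples also improve generalization depends on what the network shares across inputs. Locality may matter there, and we prove no such benefit.

The analysis is at the population level. If the observation identifies the source, co-training already has zero bias in our sense, and any harm caused by limited capacity appears only in $\eta_{\rm den}$.

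We have not optimized the constants or the dependence on $\alpha$, and the worst-case bound can exceed the range of a short noise schedule. We report no experiments.

## 7 Conclusion

Whether suboptimal data can be used at most noise levels does not depend on its spectrum, its dimension or its distance from the target. A data sampler alone can reduce the bias of 50/50 co-training to $\varepsilon$ with an average hole of $O(\log^2(1/\varepsilon))$ octaves, and this order is optimal. To do so, it must re-weight both datasets according to how the classifier's opinion changes across noise levels.

## Appendix A: Proofs

**Preliminaries.** Write $\mathrm{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. We use data processing, Pinsker's inequality, the bound $d_H^2\le\mathrm{KL}$, and the following known facts.

- **(F1)** Gross's logarithmic Sobolev inequality [12]: under $\mathcal N(a,sI)$, we have $\mathrm{Ent}(F)\le\frac s2\mathbb E[\|\nabla F\|^2/F]$.
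- **(F2)** Entropy decay for the Ornstein–Uhlenbeck semigroup [12]: if $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then $\mathrm{Ent}(\mathbb E[F(\xi)\mid\xi'])\le\rho^2\,\mathrm{Ent}(F(\xi))$.
- **(F3)** Tensorization [13]: for independent pairs $(\xi_i,\zeta_i)$, the maximal correlation between $(\xi_i)_i$ and $(\zeta_i)_i$ is the largest of the individual maximal correlations.
- **(F4)** Hellinger subadditivity [14]: if finite-length Markov chains $P,Q$ have the same initial law and kernels $P_i,Q_i$, then $d_H^2(P,Q)\le7\sum_i\mathbb E_P\,d_H^2(P_i,Q_i)$.

**Lemma 1.** *Let $\xi,\zeta$ be jointly Gaussian standard vectors whose cross-covariance $\Gamma=\mathbb E[\zeta\xi^\top]$ has operator norm $\rho$. For bounded $F\ge0$,*
$$\mathrm{Ent}(\mathbb E[F(\xi)\mid\zeta])\le\rho^2\,\mathrm{Ent}(F(\xi)).$$

*Proof.* The case $\rho=0$ is trivial. Otherwise, realize the pair through a Markov chain $\xi\to\xi'\to\zeta$. Take $\xi'$ as in (F2), and let $\zeta$ be $\Gamma\xi'/\rho$ plus independent Gaussian noise of covariance $I-\Gamma\Gamma^\top/\rho^2$. Apply (F2) to the first step and Jensen's inequality to the second. ∎

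### A.1 The spliced law has the spliced denoisers

*Proof of Theorem 1.* Let $M$ be the joint law of $X\sim m$ and its noising path. We have $\mathbb E_m[r_s\mid O,A_T]=r_T$, and therefore
$$\mathbb E_m[U\mid O,A_T]=1.\tag{6}$$
So $U M$ and $wM$ are probability measures, and $wM$ is the noising process of $\mu$. Let $S$ and $N$ be the laws of $(O,A_t,A_{t'})$ under $UM$ and $wM$, respectively. We bound $\mathrm{KL}(S\|N)$ from both sides.

*Upper bound.* Define the standard Gaussian vectors
$$\xi=\Big(\frac{Z_s}{\sqrt s},\ \frac{Z_T-Z_s}{\sqrt{T-s}}\Big),\qquad \zeta=\Big(\frac{Z_t}{\sqrt t},\ \frac{Z_{t'}-Z_t}{\sqrt{t'-t}}\Big).$$
Their cross-covariance is $\Gamma_0\otimes I_d$, where
$$\Gamma_0=\begin{pmatrix}\sqrt{s/t}&\dfrac{t-s}{\sqrt{t(T-s)}}\\[2mm]0&\sqrt{\dfrac{t'-t}{T-s}}\end{pmatrix}.$$
Bounding the operator norm of $\Gamma_0$ by its Frobenius norm gives
$$\rho^2\le\frac st+\frac{t'-s}{T-s}\le\frac st+\frac{t'}T.\tag{7}$$

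Given $X$, the variable $U$ is a bounded function of $\xi$ with mean $w(X)$. The KL divergence between the laws of $(X,\zeta)$ under $UM$ and $wM$ is thus
$$\mathbb E_m\,\mathrm{Ent}\big(\mathbb E[U\mid X,\zeta]\ \big|\ X\big).$$
The triple $(O,A_t,A_{t'})$ is a function of $(X,\zeta)$. Data processing, Lemma 1 and $\mathbb E_m[w\log w]\ge0$ now give
$$\mathrm{KL}(S\|N)\le\rho^2\,\mathbb E_m\mathrm{Ent}(U\mid X)\le\rho^2\,\mathbb E_m[U\log U].\tag{8}$$

*Lower bound.* Tilting $M$ by $r_s(O,A_s)$ gives $(O,(A_u)_{u\ge s})$ its law under $\nu$. For bounded $F$, the Markov property then yields
$$\mathbb E_SF=\mathbb E_\nu\Big[\frac{F(O,A_t,A_{t'})}{r_T(O,A_T)}\Big]=\mathbb E_\nu\big[F\,g(O,A_{t'})\big],$$
where
$$g(o,a)=\mathbb E\,\frac1{r_T(o,a+Z_{T-t'})}\ge\alpha.$$
The factor $g$ does not depend on $A_t$. Hence
$$S=\lambda\otimes K^\nu_{t,t'}\quad\text{with}\quad\lambda=g\,\nu_{t'}\ge\alpha\nu_{t'},\qquad N=\mu_{t'}\otimes K^\mu_{t,t'}.\tag{9}$$
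The chain rule and (2) give $\mathrm{KL}(S\|N)\ge\alpha D_{t,t'}(\nu,\mu)$. Combining this with (7) and (8) proves the theorem. ∎

### A.2 Any dataset can be used at almost every noise level

*Proof of Theorem 2.* Let $U_k,w^k,\mu^k,S_k,N_k$ be the objects above for block $k$, with $t=t_k$ and $t'=t_{k+1}$. Since $\delta\le r_u\le1/\alpha$, both $U_k$ and $w^k$ lie in $[\alpha\delta,1/(\alpha\delta)]$. By (6), $\mathbb E_m[w^k\mid O]=1$, so the observation marginal is preserved.

*Waste.* The function
$$G(u)=\mathrm{KL}(m_u\|\nu_u)=\mathbb E_m[-\log r_u]$$
is nonincreasing and takes values in $[0,\log(1/\delta)]$. Put
$$\Delta_k=\mathbb E_m[-\log U_k]=G(t_{k-\ell})-G(t_{k+1+\ell}).$$
Each decrement $G(t_j)-G(t_{j+1})$ occurs in exactly $2\ell+1$ of the $\Delta_k$. Therefore
$$\sum_k\Delta_k\le(2\ell+1)\log(1/\delta).\tag{10}$$
By Jensen's inequality, $\mathrm{KL}(m\|\mu^k)=\mathbb E_m[-\log w^k]\le\Delta_k$. Each block has logarithmic length one, so (10) proves the bound on the waste.

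*Bias relative to $\nu$.* For all $u>0$,
$$u\log u-u+1\le\big(1+\max(\log u,0)\big)\,\psi(u).$$
For $u\le1$, this is the inequality $\log u\le2(u-1)/(u+1)$. For $u=e^z\ge1$, the right side minus the left side equals $2(e^z-1-z-z^2/2)\ge0$.

Since $\mathbb E_mU_k=1$, it follows that $\mathbb E_m[U_k\log U_k]\le\Lambda\Delta_k$. Write $\kappa_k=\mathrm{KL}(S_k\|N_k)$. On each block, (7) gives $\rho^2\le2e^{-\ell}$. By (8), (10) and the choice of $\ell$,
$$\sum_k\kappa_k\le2e^{-\ell}(2\ell+1)\Lambda^2\le\alpha\delta.\tag{11}$$
By (9), this implies $\sum_kD_{t_k,t_{k+1}}(\nu,\mu^k)\le\delta$.

*Bias relative to $p$.* We have $p\le\nu/(1-\delta)$. By (1),
$$D_{0,\infty}(p,\nu)\le\log\frac1{1-\delta}\le\frac\delta{1-\delta}.$$
Using $\|h^{\mu^k}-h^p\|^2\le2\|h^\nu-h^p\|^2+2\|h^{\mu^k}-h^\nu\|^2$ and $\delta\le1/10$, we conclude that
$$\mathrm{Bias}(w)\le2D_{0,\infty}(p,\nu)+\frac2{1-\delta}\sum_kD_{t_k,t_{k+1}}(\nu,\mu^k)\le\frac{4\delta}{1-\delta}\le\varepsilon.\qquad∎$$

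*Proof of Proposition 1.* Equations (6), (9) and (10) use only that the noising process is Markov. The claims about waste, weights and observations therefore carry over. It remains to replace the two Gaussian steps in the bias bound.

For one token, set $Y_u=(1+u)\mathbf 1\{\tau\le u\}-u$. Then $\mathbb EY_u=0$ and $\mathbb E[Y_uY_v]=\min(u,v)$, as for Brownian motion. The pair $(Y_s,Y_T)$ takes three values, so every centered function of it is linear. The same holds for $(Y_t,Y_{t'})$. Their maximal correlation $\rho$ thus obeys (7). By (F3), so does that of the full mask patterns.

Let $V=1/(\alpha\delta)$. We have $\mathrm{KL}\le\chi^2$, $w^k\ge1/V$, and $(u-1)^2\le2V\psi(u)$ for $u\le V$. In place of (8), these give
$$\kappa_k\le\rho^2\,\mathbb E_m\frac{\mathrm{Var}(U_k\mid X)}{w^k}\le4e^{-\ell}V^2\Delta_k.$$
By (10), some $\ell\le C\log(1/(\alpha\varepsilon))$ gives $\sum_k\kappa_k\le\alpha\delta^2$.

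On any finite range of blocks, let $P$ and $Q$ be the reverse chains of $p$ and $\nu$ on the grid. Let $\Pi$ have the initial law of $Q$ and the kernels of the laws $\mu^k$. By (9), $\mathrm{KL}(Q\|\Pi)\le\delta^2$. The negative part of $\log(dQ/d\Pi)$ has $Q$-expectation at most $d_{\rm TV}(Q,\Pi)\le\delta$. Since $P\le Q/(1-\delta)$,
$$\mathrm{KL}(P\|\Pi)=\mathrm{KL}(P\|Q)+\mathbb E_P\log\frac{dQ}{d\Pi}\le\frac{\delta+(\delta^2+\delta)}{1-\delta}\le\varepsilon.$$
By the chain rule, this bounds the bias on the chosen range. Letting the range increase completes the proof. ∎

### A.3 Lower bounds

*Proof of Theorem 3(a).* Let $J=\lfloor\log(1/\varepsilon)/(4\log50)\rfloor$. For $1\le k\le J$, give the point $x_k=\varepsilon^k$ a mass $\pi_k$ proportional to $50^{-k}$. Then
$$\pi_k\ge\varepsilon^{1/4},\qquad\sum_{j>k}\pi_j\le\pi_k/49.$$
The intervals $I_k=[x_k^2,\ \varepsilon^{-1/2}x_k^2]$ are disjoint, and each has logarithmic length $\frac12\log(1/\varepsilon)$.

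Fix $t\in I_k$ with $w_t(0)\ge1/2$, so that $\mu^{(t)}(\{0\})\ge1/4$. Let $y\in[0,\sqrt t]$. Every atom $x\in[0,x_k]$ has likelihood $e^{-(y-x)^2/2t}$ between $e^{-1/2}$ and $1$.

Under $p$, the posterior probability of $\{A_0<x_k\}$ is at most $\sqrt e/49<0.04$. Hence
$$h^p_t(y)\ge0.96\,x_k.$$

Under $\mu^{(t)}$, the normalizing constant of the posterior lies in $[e^{-1/2}/4,1]$, and the atom $0$ has posterior probability at least $0.15$. The atoms in $[0,x_k]$ therefore contribute at most $0.85\,x_k$ to the posterior mean.

Every other atom satisfies $x\ge x_k/\varepsilon\ge\varepsilon^{-3/4}\sqrt t$. For small $\varepsilon$ we have $x-y\ge x/2$, so these atoms contribute at most
$$7\sup_{x\ge\varepsilon^{-3/4}\sqrt t}xe^{-x^2/8t}\le7\varepsilon^{-1}e^{-\varepsilon^{-3/2}/8}\,x_k\le0.01\,x_k.$$

The two denoisers thus differ by at least $0.1\,x_k$ on $[0,\sqrt t]$. This interval has $p_t$-probability at least $\pi_k/\sqrt{2\pi e}\ge0.24\,\pi_k$. Consequently,
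$$\frac1{2t}\,\mathbb E_p\big|h_t^{\mu^{(t)}}-h^p_t\big|^2\ge10^{-3}\varepsilon^{3/4}.$$
If the bias is at most $\varepsilon$, the set of such $t$ has logarithmic length at most $10^3\varepsilon^{1/4}$. Since $8\log50<32$, for small $\varepsilon$ we obtain
$$\mathrm{Hole}(0)\ge\frac J2\log\frac1\varepsilon-10^3\varepsilon^{1/4}\ge\frac1{32}\log^2\frac1\varepsilon.$$
Finally, $m(\{0\})=1/2$. ∎

*Proof of Theorem 3(b).* The training law is $(1-b_t)p+b_tq$ for some $b_t\in[0,1]$. Its denoiser is $(1-\omega_{b_t})h^p_t$, where $\omega_b$ is the posterior probability of the atom $0$. This probability increases with $b$. Outside the hole of $0$, we have $b_t\ge1/4$.

Define
$$\beta(t)=\frac1{2t}\,\mathbb E_p\big[\omega_{1/4}^2\,(h^p_t)^2\big].$$
By (1), $\int_0^\infty\beta(t)\,dt/t=\log(4/3)$. Therefore
$$\mathrm{Bias}(w)\ge\log\frac43-\mathrm{Hole}(0)\,\sup_t\beta(t).\tag{12}$$

Let $x_k=2^{-k}$ and $z_k=x_k^2/t$, and let $\phi$ be the $\mathcal N(0,t)$ density. For every $k$, we have $\omega_{1/4}(y)\le J\phi(y)/\phi(y-x_k)$. Using $\omega^2\le\min(1,\sqrt\omega)$,
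$$\mathbb E\big[\omega_{1/4}^2\mid A_0=x_k\big]\le\min\big(1,\sqrt J\,e^{-z_k/8}\big).$$
Since $(h^p_t)^2\le\mathbb E_p[A_0^2\mid A_t]$, it follows that
$$\beta(t)\le\frac1{2J}\sum_kz_k\min\big(1,\sqrt J\,e^{-z_k/8}\big).$$

The $z_k$ form a geometric sequence with ratio $1/4$. The terms with $z_k\le8\log J$ sum to $O(\log J)$. Each remaining term is at most $z_ke^{-z_k/16}$, and these sum to $O(1)$. So $\sup_t\beta(t)\le C\log J/J$. The claim follows from (12), because $\log(4/3)>1/4$. ∎

### A.4 Re-weighting attains the ideal yield

*Proof of Theorem 4.* (a) Let $F(s)=\mathbb E_m\mathrm{Ent}(f_s(O,A_s)\mid X)$. For each observation, $f_s$ is either identically zero or smooth and positive. In the latter case, Tweedie's formula gives $\nabla\log f_s=(h^p_s-h^m_s)/s$. By (F1),
$$F(s)\le\frac1{2s}\mathbb E_p\|h^p_s-h^m_s\|^2,\qquad\text{so}\qquad\int_0^\infty F(s)\,\frac{ds}s\le B_{\rm co}.$$
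Averaging over $\theta\in[0,1)$ shows that some grid $s_k=e^{k+\theta}$ satisfies $\sum_kF(s_k)\le B_{\rm co}$.

Put $v_k=Rs_k/e\ge s_k$. On $[v_k,v_{k+1})$, use
$$w^k=\mathbb E_m[f_{s_k}(O,A_{s_k})\mid X],\qquad\mu^k=w^km.$$
Repeat the derivation of (8) with $U=f_{s_k}$, $\xi=Z_{s_k}/\sqrt{s_k}$ and $\zeta=Z_{v_k}/\sqrt{v_k}$. Now $\rho^2=e/R$, and the law of $(O,A_{v_k})$ under $UM$ is exactly $p_{v_k}$. Hence
$$\mathrm{KL}\big(p_{v_k}\,\|\,\mu^k_{v_k}\big)\le\frac eRF(s_k).$$
By data processing, the same bound holds throughout the block. By (1), it also bounds the bias on the block. Summing over $k$ bounds the total bias.

For $t$ in block $k$ we have $t/R<s_k$. Both $w^k$ and $f_{s_k}=\mathbb E_m[f_{t/R}\mid O,A_{s_k}]$ are conditional expectations. Jensen's inequality gives
$$\mathbb E\Phi(w^k)\le\mathbb E\Phi(f_{s_k})\le\mathbb E\Phi(f_{t/R}).$$
Taking $\Phi(z)=(z-1/u)_+$ proves the claim about yields.

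(b) Let $\bar w=d\mu^{(t)}_t/dm_t=\mathbb E_m[w_t\mid O,A_t]$. Then
$$\mathbb E(f_t-1/u)_+\le\mathbb E(\bar w-1/u)_++\mathbb E(f_t-\bar w)_+\le\mathbb E(w_t-1/u)_++\eta.$$

(c) Let $L=\log(1/\alpha)=B_{\rm co}$ and $z=L/(2R)$. We have
$$\mathbb Ef_s^2\le\frac1{1-\alpha}\int\frac{p_s^2}{q_s}\le2e^{1/s}.$$
For $t\ge1/z$, the hypothesis therefore gives
$$\frac{\mu^{(t)}(\{0\})^2}\alpha\le\mathbb Ew_t^2\le2\alpha^{-1/2}.$$
So $\mu^{(t)}(\{0\})\le a:=\sqrt2\,\alpha^{1/4}\le1/2$.

The target denoiser is zero, and the trained denoiser increases as the mass at $0$ decreases. By (1) and a rescaling,
$$\mathrm{Bias}(w)\ge\mathrm{KL}\big(\mathcal N(0,1)\ \big\|\ a\,\mathcal N(0,1)+(1-a)\,\mathcal N(\sqrt z,1)\big).$$
If $z\le16$, Pinsker's inequality bounds this below by $cz$.

If $z>16$, use $\mathrm{KL}(P\|Q)\ge-2\log\int\sqrt{dP\,dQ}$. Since $z\le L$, we have $\sqrt a\le2^{1/4}e^{-z/8}$. Thus
$$\mathrm{Bias}(w)\ge-2\log\big(\sqrt a+e^{-z/8}\big)\ge\frac z4-2\ge\frac z8.\qquad∎$$

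### A.5 Learned classifiers and denoisers suffice

*Proof of Theorem 5.* Let $\gamma_u$ be the excess cross-entropy at level $u$. It equals the expected KL divergence between the Bernoulli laws with means $c_u$ and $\hat c_u$. Hence
$$\mathbb E_m\big(\sqrt{\hat r_u}-\sqrt{r_u}\big)^2\le\frac1\alpha\,\mathbb E_m\big(\sqrt{\hat c_u}-\sqrt{c_u}\big)^2\le\frac{\gamma_u}\alpha.$$

*Weights.* With $\hat U=\hat r_s/\hat r_T$, we have
$$\sqrt{\hat U}-\sqrt U=\frac{(\sqrt{\hat r_s}-\sqrt{r_s})+\sqrt U\,(\sqrt{r_T}-\sqrt{\hat r_T})}{\sqrt{\hat r_T}}.$$
By (6) and $\hat r_T\ge\delta$, its mean square is at most $2(\gamma_s+\gamma_T)/(\alpha\delta)$. Taking conditional expectations given $X$ does not increase Hellinger distance, and normalizing at most doubles it. Each grid level occurs at most once as $s$ and once as $T$. Therefore
$$\sum_kd_H^2(\mu^k,\hat\mu^k)\le\frac{16\,\eta_{\rm cls}}{\alpha\delta}.\tag{13}$$
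The bound on the hole follows, because
$$m\{\hat w^k<\tfrac12\}\le12\,d_H^2(m,\hat\mu^k)\le24\,\mathrm{KL}(m\|\mu^k)+24\,d_H^2(\mu^k,\hat\mu^k).$$

*Sampling.* Let $\hat K_k$ be the transition kernel of the learned reverse diffusion across block $k$, and put $\hat N_k=\hat\mu^k_{t_{k+1}}\otimes\hat K_k$. By Girsanov's theorem, the law of $(O,A_{t_k},A_{t_{k+1}})$ under $\hat\mu^k$ has KL divergence at most $\eta_k$ from $\hat N_k$. That law is also within $d_H(\mu^k,\hat\mu^k)$ of $N_k$. The triangle inequality gives
$$d_H^2(S_k,\hat N_k)\le3\big(\kappa_k+d_H^2(\mu^k,\hat\mu^k)+\eta_k\big).$$

By (9), $S_k=\lambda_k\otimes K^\nu_{t_k,t_{k+1}}$ with $\lambda_k\ge\alpha\nu_{t_{k+1}}$. Replacing the initial marginal of $\hat N_k$ by $\lambda_k$ moves it by at most $d_H(S_k,\hat N_k)$, by data processing. Hence
$$\alpha\,\mathbb E_{\nu_{t_{k+1}}}d_H^2\big(K^\nu_{t_k,t_{k+1}},\hat K_k\big)\le12\big(\kappa_k+d_H^2(\mu^k,\hat\mu^k)+\eta_k\big).$$
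Sum over $k$ using (11) and (13), and apply (F4). This proves the stated bound with $\nu$ in place of $p$, both as the initial law and as the target. Finally, $d_H^2(p,\nu)\le\mathrm{KL}(p\|\nu)\le2\delta$. Data processing and the triangle inequality transfer the bound to $p$. ∎
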